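\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Consistent Dimension Selection for\\ Neural Network Sufficient Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression with many predictors often depends on only a few linear combinations of them, and the number of combinations has to be learned from data. Yang and Yang showed that this number is recovered, with probability tending to one, by fitting sigmoidal networks with a linear bottleneck and minimizing a penalized validation error. We give a short, self-contained proof of their theorem and of the risk bound behind it. The argument counts single neurons instead of networks. It needs no complexity regularization theorem and quotes no approximation or concentration result. It applies to the same estimator, gives the same rates, and requires only a finite noise variance.
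\end{abstract}

\section{Introduction}
Nonparametric regression deteriorates quickly as the number of predictors grows. Sufficient dimension reduction (SDR) addresses this by replacing the predictors with a few linear combinations that carry all their information about the response. The least number of combinations needed, the structural dimension, is seldom known in advance.

Classical SDR methods include sliced inverse regression \cite{li} and minimum average variance estimation \cite{xia}. Among neural network methods, \cite{kapla} fitted a linear reduction jointly with a network, \cite{xu} proved consistency of the fitted subspace when its dimension is known, and \cite{tan} selected the dimension by group penalties. Yang and Yang \cite{yy} selected it by a penalized validation error. Their main result is that this choice is consistent \cite[Theorem 2]{yy}, and nearly all the work lies in a risk bound \cite[Theorem 1 and Corollary 1]{yy}. The proof of that bound starts from Barron's approximation theorem \cite{b93}. It then proves a perturbation lemma, counts the networks on a grid by a volume argument, optimizes the mesh, and invokes the complexity regularization theorem \cite{b91,b94}, which assumes a bounded response. We know of no other proof for this estimator.

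A separate line of work controls a network through the $\ell_1$ norm of its output weights. \cite{bartlett} showed that this norm can replace the number of nodes in generalization bounds; see \cite{kb16,lgd} for regression. \cite{jn} aggregated $M$ functions convexly at the rate $(\log M/N)^{1/2}$ and applied the result to Barron's class. There, and in \cite{gr}, the quadratic loss is controlled through products of pairs of dictionary elements. This is the closest earlier work to our argument, and we borrow that device.

In this paper, we observe that the bound of \cite{yy} is never of smaller order than $(\log N/N)^{1/2}$, whatever the width of the network. A plain uniform law of large numbers at that rate is therefore enough, and such a law only has to be checked on pairs of neurons. This removes the count of networks, the optimization of the mesh and the complexity regularization theorem. Approximation and discretization are then handled together by rounding one random network. The individual tools are classical; the contribution is this shorter route through them.

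\section{Method}
\subsection{Preliminary}
Let $Y=f(X)+\zeta$, where $X\in[-1,1]^p$ and the noise $\zeta$ is independent of $X$, with mean zero and finite variance. Write $\|h\|^2=Eh(X)^2$. The training and validation data consist of $N$ and $n_{va}$ copies of $(X,Y)$, all independent. As in \cite[Theorem 2]{yy}, $p$ is fixed, and implied constants may depend on it. The two assumptions of \cite{yy} are as follows.

\medskip
\noindent\textbf{Assumption 1:} $f(x)=g(\beta^Tx)$ for some $\beta\in\mathbb R^{p\times d}$ of rank $d\ge1$, where
\[
g(z)=\int_{\mathbb R^d} e^{i\omega^Tz}\tilde g(\omega)\,d\omega,\qquad
C_g=\int_{\mathbb R^d}\|\omega\|_1|\tilde g(\omega)|\,d\omega\in(0,\infty).
\]

\noindent\textbf{Assumption 2:} There is $c>0$ such that $\|f-G(w^T\cdot)\|\ge c$ for all $k<d$, all $w\in\mathbb R^{p\times k}$ and all measurable $G:\mathbb R^k\to\mathbb R$.

\medskip
We rescale $g$ so that the columns of $\beta$ have $\ell_1$ norm at most $1$, and we measure frequencies in radians. This is the normalization of \cite{b94}. It changes the $C_g$ of \cite{yy} by a constant factor.

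\subsection{Approximation Bound}
Let the sigmoid $\phi$ be $a_1$-Lipschitz with $|\phi|\le a_0$, where $a_0\ge1$. A network with bottleneck $k\le p$ and width $m$ is a function
\[
h(x)=\tau_0+\sum_{i=1}^m\tau_i\,\phi(u_i^Tw^Tx+v_i),\qquad w=(w^{(1)},\dots,w^{(k)})\in\mathbb R^{p\times k}.
\]
Fix $C\ge C_g$, and let $\Theta$ be the set of parameters with
\[
\|u_i\|_1,\ |v_i|,\ \|w^{(j)}\|_1\le\delta,\qquad \sum_{i=1}^m|\tau_i|\le C,\qquad |\tau_0-g(0)|\le C .
\]
The scale $\delta$ satisfies $1\le\delta\le N^{A}$ for a fixed $A$, and
\begin{equation}\label{steep}
|\phi(\delta s)-\sign(s)|\le m^{-1/2}\qquad\text{whenever }|s|\ge m^{-1/2}.
\end{equation}
Let $\Theta_N\subset\Theta$ be any finite $\epsilon$-cover. This means that each point of $\Theta$ can be rounded to a point of $\Theta_N$, marked by stars, with
\begin{equation}\label{cover}
\|u_i-u_i^*\|_1,\ |v_i-v_i^*|,\ \|w^{(j)}-w^{(j)*}\|_1\le\epsilon,\qquad
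\sum_{i=1}^m|\tau_i-\tau_i^*|,\ |\tau_0-\tau_0^*|\le C\epsilon .
\end{equation}
Denote by $\mathcal F_k$ the set of networks with parameters in $\Theta_N$. The quantities $m$, $\delta$ and $\epsilon$ may depend on $N$ and $k$.

\begin{proposition}\label{approx}
Under Assumption 1, for each $k\ge d$ there is $h^*\in\mathcal F_k$ with
\[
\|f-h^*\|\le a_0\Big(\frac{6C_g}{\sqrt m}+8C\epsilon\Big).
\]
\end{proposition}

\noindent\textit{Remark.} In \cite{yy}, $\delta$ is treated as a constant and \eqref{steep} is required for all $s$, which no continuous $\phi$ satisfies once $m>1$. We ask for less on both counts, in line with \cite{b94}. For $\phi=\tanh$ and $m\le N$, one may take $\delta=m$.

\subsection{Error Bound for the Trained Network}
Let $\hat f_k\in\mathcal F_k$ be obtained by minimizing
\[
\frac1N\sum_{i=1}^N\big(Y_i-h(X_i)\big)^2+\frac{\lambda L}{N}
\]
over $\Theta_N$, where $\lambda>0$ and $L$ is a complexity function on $\Theta_N$. Put $q=(m+p)k$ and $\Lambda=\lambda(\max L-\min L)/N$. We take $q\le N/e$, so that $\log(N/q)\ge1$, and
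\begin{equation}\label{tuning}
\epsilon\asymp\Big(\frac qN\Big)^{1/2},\qquad \Lambda=O\Big(\frac qN\log\frac Nq\Big).
\end{equation}
This is the mesh of \cite{yy}. The proof there uses the constant complexity $L=\log|\Theta_N|$, for which $\Lambda=0$. Some restriction on $L$ is necessary, since an arbitrary penalty can favor any prescribed network.

\begin{theorem}[{\cite[Theorem 1 and Corollary 1]{yy}}]\label{risk}
Under Assumption 1, for $d\le k\le p$,
\[
E\|f-\hat f_k\|^2=O\Big(\frac{C_g^2}{m}\Big)+O\Big(\frac{(m+p)k}{N}\log\frac{N}{(m+p)k}\Big).
\]
In particular, $m\asymp C_g\big(\frac Nk/\log\frac Nk\big)^{1/2}$ gives $E\|f-\hat f_k\|^2=O\big((\frac kN\log\frac Nk)^{1/2}\big)$.
\end{theorem}

\noindent\textit{Remark.} For a bounded response and an economical cover, the calculation in \cite{yy} also gives constants free of $p$. Dimension selection does not use this refinement. Appendix~\ref{growing} recovers it in a few lines.

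\subsection{Structural Dimension Analysis}
Let $MSE_{va}(k)$ be the mean squared error of $\hat f_k$ on the validation data. Let $\hat d$ minimize
\[
CR(k)=MSE_{va}(k)+k\cdot pen,\qquad 1\le k\le p .
\]
The main theorem is the following.

\begin{theorem}[{\cite[Theorem 2]{yy}}]\label{main}
Let Assumptions 1 and 2 hold, and take $m\asymp C_g\big(\frac Nk/\log\frac Nk\big)^{1/2}$. If
\[
pen=\Big(\sqrt{\frac{\log N}{N}}+\frac1{\sqrt{n_{va}}}\Big)a_{N,n_{va}},\qquad a_{N,n_{va}}\to\infty,\qquad pen\to0,
\]
then $\Pr(\hat d=d)\to1$.
\end{theorem}

\subsection{Algorithms}
The proof also shows that not all $p$ networks need to be fitted. Start from $l=1$ and $r=p$. While $l<r$, choose an integer $j\in[l,r)$, for example the golden section point $l+\lfloor0.618(r-l)\rfloor$. Set $r=j$ if $CR(j)\le CR(r)$, and $l=j+1$ otherwise.

\begin{corollary}\label{search}
Under the conditions of Theorem~\ref{main}, this search ends at $l=r=d$ with probability tending to one.
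\end{corollary}

This is a variant of \cite[Theorem 3]{yy}. We make no claim for Algorithm 2 as printed there, which lowers the upper endpoint before testing it and returns one more than its stopping index.

\subsection{Practical Dimension Reduction}
The same proof covers a function $f$ that changes with $N$ and is only close to having dimension $d$.

\begin{corollary}[{cf.\ \cite[Theorem 5]{yy}}]\label{practical}
Let $g$ and $\beta$ be as above, but suppose only that $\|f-g(\beta^T\cdot)\|\le\delta_N=O(1)$ and that Assumption 2 holds with $c=c_N$. If $m\asymp C_g(N/\log N)^{1/2}$ and
\[
\delta_N^2+\sqrt{\log N/N}+n_{va}^{-1/2}\ll pen\ll c_N^2,
\]
then $\Pr(\hat d=d)\to1$.
\end{corollary}

\section{Conclusion}
Consistency of the selected dimension rests on three facts. A random network approximates $f$ even after rounding. The training loss is uniformly close to its mean because the loss is quadratic in the neurons. The validation loss fluctuates by less than the penalty. The size of $\Theta_N$ plays no part in any of them. As in \cite{yy}, the theory concerns exact minimizers, and networks trained by gradient descent would need a separate argument.

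\section{Appendix}
\subsection{Proof of Proposition 1}
We write $g$ as a mixture of steps and sample from the mixture. This is Barron's use of Maurey's method \cite{b93}; see also \cite{bklw} for uniformly distributed thresholds. The same randomness will pay for smoothing the steps and for rounding.

\begin{proof}
Let $t$ be uniform on $[-1,1]$. For smooth $\chi$ and $|s|\le1$, the fundamental theorem of calculus reads
\[
\chi(s)-\chi(0)=E\big[\chi'(t)\{\sign(s-t)+\sign(t)\}\big].
\]
Write $\tilde g=|\tilde g|e^{i\gamma}$ and $\alpha=\omega/\|\omega\|_1$. Apply the identity to $\chi(s)=\cos(\|\omega\|_1s+\gamma(\omega))$ at $s=\alpha^T\beta^Tx$, and integrate against $|\tilde g(\omega)|\,d\omega$. If $\omega$ is drawn independently of $t$ with density $\|\omega\|_1|\tilde g(\omega)|/C_g$, and $\xi=-C_g\sin(\|\omega\|_1t+\gamma(\omega))$, the result is
\begin{equation}\label{mixture}
f(x)=\tau_0+E\big[\xi\sign(\alpha^T\beta^Tx-t)\big],\qquad \tau_0=g(0)+E[\xi\sign(t)].
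\end{equation}

Take $m$ independent copies $(\xi_i,\alpha_i,t_i)$. Set $w=\beta$, $u_i=\delta\alpha_i$, $v_i=-\delta t_i$ and $\tau_i=\xi_i/m$, padding $w$ and $u_i$ with zeros if $k>d$. Together with $\tau_0$, this is a point of $\Theta$. Round it to the first point of $\Theta_N$ satisfying \eqref{cover}, and call the resulting random network $h$.

Fix $x$, and put $s_i=\alpha_i^T\beta^Tx-t_i$ and $\rho=m^{-1/2}+3\epsilon$. Before rounding, the input of the $i$th neuron is $\delta s_i$. Rounding moves it by at most $\epsilon\delta+\delta\epsilon+\epsilon\le3\delta\epsilon$. By \eqref{steep}, the rounded neuron is therefore within $m^{-1/2}$ of $\sign(s_i)$ if $|s_i|\ge\rho$. It is always within $2a_0$. With $J=\#\{i:|s_i|<\rho\}$, we get
\[
|h(x)-f(x)|\le\Big|\tau_0+\frac1m\sum_{i=1}^m\xi_i\sign(s_i)-f(x)\Big|+\frac{C_g}{\sqrt m}+2a_0C_g\frac Jm+2a_0C\epsilon,
\]
where the last term accounts for rounding $\tau_0,\dots,\tau_m$.

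By \eqref{mixture}, the first term has root mean square at most $C_g/\sqrt m$. Since $t_i$ is uniform and independent of $\alpha_i$, the count $J$ is binomial with success probability at most $\rho$. Thus $J/m$ has root mean square at most $\rho+m^{-1/2}$. Adding up,
\[
E\big(h(x)-f(x)\big)^2\le a_0^2\big(6C_g/\sqrt m+8C\epsilon\big)^2 .
\]
Integrate over the law of $X$, and let $h^*$ be a realization of $h$ whose error is at most the average.
\end{proof}

\subsection{Proof of Theorem 1}
Let $P_N$ denote the average over the training data and $P$ the expectation over $(X,Y)$. Put
\[
\ell_h=(Y-h(X))^2-Y^2=h(X)^2-2Yh(X),\qquad\text{so that}\qquad P\ell_h=\|f-h\|^2-\|f\|^2 .
\]
Let $T=|g(0)|+2C$. Every network has $\sum_{i=0}^m|\tau_i|\le T$, and hence $|h|\le B:=a_0T$. We use one consequence of Jensen's inequality:
\begin{equation}\label{jensen}
\text{if }Ee^{W_j}\le1\text{ for }j=1,\dots,M,\quad\text{then}\quad E\max_jW_j\le\log E\sum_je^{W_j}\le\log M .
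\end{equation}
In the next lemma, the reduction to pairs follows \cite{jn,gr}. The bound on the finite maximum is a form of Nemirovski's inequality \cite{dumbgen}, proved here by self-normalization as in \cite{bt}.

\begin{lemma}\label{ulln}
$E\max_{h\in\mathcal F_k}|(P_N-P)\ell_h|=O\big(\sqrt{\log N/N}\big)$, uniformly in $k$, $m$ and $\Theta_N$.
\end{lemma}

\begin{proof}
Each neuron has the form $\phi(b^Tx+v)$, where $b=wu$ and $(b,v)\in[-\delta^2,\delta^2]^{p+1}$. Round these $p+1$ numbers toward zero to multiples of $1/N$. This changes $h$ uniformly by at most $Ca_1(p+1)/N$. It therefore changes $\ell_h$ by at most $2(B+|Y|)Ca_1(p+1)/N$, and the expectation in the lemma by $O(1/N)$.

The rounded neurons and the constant $1$ lie in a set $\Psi$ of at most $(2\delta^2N+1)^{p+1}+1$ functions. For a rounded network $h=\sum_{i=0}^m\tau_i\psi_i$ with $\psi_i\in\Psi$, we have $\ell_h=\sum_{i,j}\tau_i\tau_j\psi_i\psi_j-2\sum_i\tau_iY\psi_i$. Hence
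\[
|(P_N-P)\ell_h|\le(T^2+2T)\max_{Z\in\mathcal Z}(P_N-P)Z,\qquad
\mathcal Z=\{\pm\psi\psi',\ \pm Y\psi:\ \psi,\psi'\in\Psi\}.
\]
Here $\log|\mathcal Z|=O(\log N)$, and each $|Z|$ is at most $F=a_0(a_0+|Y|)$, with $PF^2<\infty$.

For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Indeed, $y-y^2/2\le\log(1+y)$ for $y\ge0$, and $e^y\le1+y+y^2/2$ for $y<0$. So for $s>0$,
\[
Pe^{sZ-s^2F^2/2}\le1+sPZ+s^2PF^2/2\le e^{sPZ+s^2PF^2/2}.
\]
By independence, $W_Z=N\{s(P_N-P)Z-\frac{s^2}2(P_N+P)F^2\}$ satisfies $Ee^{W_Z}\le1$. Now \eqref{jensen} gives
\[
E\max_{Z\in\mathcal Z}(P_N-P)Z\le\frac{\log|\mathcal Z|}{Ns}+sPF^2 .
\]
Take $s=\sqrt{\log N/N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{risk}]
Let $h^*$ be given by Proposition~\ref{approx}. By definition, $P_N\ell_{\hat f_k}\le P_N\ell_{h^*}+\Lambda$. Replacing $P_N$ by $P$ on both sides with Lemma~\ref{ulln} gives
\begin{equation}\label{oracle}
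E\|f-\hat f_k\|^2\le\|f-h^*\|^2+\Lambda+O\big(\sqrt{\log N/N}\big).
\end{equation}
Put $V=C_g^2/m+(q/N)\log(N/q)$. The first two terms are $O(V)$ by Proposition~\ref{approx} and \eqref{tuning}. So is the third. If $q\le\sqrt N$, then
\[
V\ge\frac{C_g^2}{m}+\frac{m\log N}{2N}\ge C_g\sqrt{\frac{2\log N}{N}} .
\]
If $q>\sqrt N$, then $V\ge\log N/(2\sqrt N)$, because $y\log(1/y)$ increases on $(0,1/e]$. This proves the first bound, and the second follows by substituting for $m$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
Put $R_k=\|f-\hat f_k\|^2$, and let $D_k$ be $\|f\|^2$ plus the validation average of $\ell_{\hat f_k}$. Then $MSE_{va}(k)-D_k$ does not depend on $k$. Given the training data, $D_k$ has mean $R_k$ and variance at most $E(B^2+2B|Y|)^2/n_{va}$. Hence $E|D_k-R_k|=o(pen)$.

For $k\ge d$, Theorem~\ref{risk} gives $ER_k=o(pen)$. For $k<d$, Assumption 2 gives $R_k\ge c^2\gg pen$. By Markov's inequality, with probability tending to one,
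\[
|D_k|<pen/2\quad\text{for all }k\ge d,\qquad D_k>p\cdot pen\quad\text{for all }k<d .
\]
On this event, whenever $j<k$ and $k\ge d$,
\begin{equation}\label{order}
CR(k)-CR(j)=D_k-D_j+(k-j)\,pen\quad
\begin{cases}>0&\text{if }j\ge d,\\ <0&\text{if }j<d.\end{cases}
\end{equation}
Taking first $j=d$ and then $k=d$ shows that $d$ is the unique minimizer of $CR$.
\end{proof}

\subsection{Proof of Corollaries 1 and 2}
\begin{proof}
When \eqref{order} holds, each step of the search preserves $l\le d\le r$ and decreases $r-l$. This proves Corollary~\ref{search}.

For Corollary~\ref{practical}, note that $EY^2$ stays bounded, so Lemma~\ref{ulln} and \eqref{oracle} remain valid. Choose $h^*$ by applying Proposition~\ref{approx} to $g(\beta^T\cdot)$. Then $ER_k=O(\delta_N^2+\sqrt{\log N/N})=o(pen)$ for $k\ge d$, while $R_k\ge c_N^2\gg pen$ for $k<d$. The rest of the proof of Theorem~\ref{main} is unchanged.
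\end{proof}

\subsection{Constants Free of $p$}\label{growing}
Nothing above depends on this paragraph, which is a direct form of the argument of \cite{b91}. Suppose that $Y$ is bounded, and enlarge $B$ so that $|Y|\le B$. Then $U_h=\ell_h-\ell_f$ satisfies $|U_h|\le4B^2$, $PU_h=\|f-h\|^2$ and $PU_h^2\le16B^2PU_h$. With $s=1/(32B^2)$, the inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives $Pe^{-sU_h}\le e^{-sPU_h/2}$. Apply \eqref{jensen} to $W_h=Ns(\frac12PU_h-P_NU_h)$, and use $P_NU_{\hat f_k}\le P_NU_{h^*}+\Lambda$. This yields
\[
E\|f-\hat f_k\|^2\le2\|f-h^*\|^2+2\Lambda+64B^2\,\frac{\log|\Theta_N|}{N}.
\]
The set $\Theta$ is a translate of the unit ball of a norm in dimension $q+2m+1\le3q$. A maximal $(\epsilon/\delta)$-separated subset in that norm satisfies \eqref{cover}, and comparing volumes shows that it has at most $(1+2\delta/\epsilon)^{3q}$ points. For any cover with $\log|\Theta_N|=O(q\log(1+2\delta/\epsilon))$, Proposition~\ref{approx} and \eqref{tuning} now give
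\[
E\|f-\hat f_k\|^2=O\Big(\frac{C_g^2}{m}+\frac qN\log\frac{N\delta}{q}\Big),
\]
with a constant free of $p$, $k$ and $\delta$. This is the bound computed in \cite{yy}, with its dependence on $\delta$ displayed.

\begin{thebibliography}{99}
\bibitem{b91} A. R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, 561--576. Kluwer, 1991.
\bibitem{b93} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39:930--945, 1993.
\bibitem{b94} A. R. Barron. Approximation and estimation bounds for artificial neural networks. \emph{Machine Learning} 14:115--133, 1994.
\bibitem{bartlett} P. L. Bartlett. For valid generalization, the size of the weights is more important than the size of the network. In \emph{Advances in Neural Information Processing Systems 9}, 1996.
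\bibitem{bt} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18:1848--1869, 2008.
\bibitem{bklw} A. Braun, M. Kohler, S. Langer and H. Walk. Convergence rates for shallow neural networks learned by gradient descent. arXiv:2107.09550, 2021.
\bibitem{dumbgen} L. D\"umbgen, S. van de Geer, M. Veraar and J. Wellner. Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly} 117:138--160, 2010.
\bibitem{gr} E. Greenshtein and Y. Ritov. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli} 10:971--988, 2004.
\bibitem{jn} A. Juditsky and A. Nemirovski. Functional aggregation for nonparametric regression. \emph{Ann. Statist.} 28:681--712, 2000.
\bibitem{kapla} D. Kapla, L. Fertl and E. Bura. Fusing sufficient dimension reduction with neural networks. arXiv:2104.10009, 2021.
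\bibitem{kb16} J. M. Klusowski and A. R. Barron. Risk bounds for high-dimensional ridge function combinations including neural networks. arXiv:1607.01434, 2016.
\bibitem{lgd} G. Li, Y. Gu and J. Ding. The efficacy of $L_1$ regularization in two-layer neural networks. arXiv:2010.01048, 2020.
\bibitem{li} K.-C. Li. Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86:316--327, 1991.
\bibitem{tan} Z. Tan, L. Liu and H. Lin. Minimal sufficient representations for self-interpretable deep neural networks. arXiv:2603.24041, 2026.
\bibitem{xia} Y. Xia, H. Tong, W. K. Li and L.-X. Zhu. An adaptive estimation of dimension reduction space. \emph{J. R. Stat. Soc. B} 64:363--410, 2002.
\bibitem{xu} S. Xu and Z. Yu. Neural networks perform sufficient dimension reduction. arXiv:2412.19033, 2024.
\bibitem{yy} W. Yang and Y. Yang. Golden ratio-based sufficient dimension reduction. arXiv:2410.19300, 2024.
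\end{thebibliography}
\end{document}
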